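# The Critical Strike Mesh for Volatility of Volatility and Leverage Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how coarse the strike grid may be when spot volatility of volatility and the leverage effect are estimated from $k_n$ high-frequency cross-sections of options with one short tenor $T$. Log-strikes are equidistant with mesh $\delta$. The asset follows an unknown Markov model with bounded Lipschitz coefficients, spot volatility $\sigma_0$ and jumps of activity at most $r\in[1,2)$. Quote errors and tenor are small enough to permit the rate $\sqrt{k_n}$. We construct estimators for which the grid costs only $T^{(1-r)/2}\exp(-2\pi^2\sigma_0^2T/\delta^2+O(\sqrt T/\delta))$. For short estimation windows we prove a matching minimax lower bound, using Gaussian errors of equal size across strikes. For such windows, the critical mesh for the rate $\sqrt{k_n}$ is $2\pi\sigma_0\sqrt{T/\log(k_nT^{1-r})}$, and the constant is sharp. With summable jumps this amounts to order $\sqrt{\log k_n}$ strikes per standard deviation of the return, whereas existing theory needs more than $k_n\log(1/T)$. For $r>1$ and still shorter windows there is a second sharp threshold, beyond which even the sign of the leverage effect cannot be detected.

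*JEL Classification:* C14, C22, C58, G13.

*Keywords:* Aliasing; leverage effect; minimax lower bound; options; strike grid; volatility of volatility.

## 1 Introduction

Short-dated options measure spot volatility precisely. This suggests treating an option-based volatility series as if it were volatility itself, and computing its variance and its covariance with the price. Chong and Todorov (2024), henceforth CT, develop this idea. Their estimators of volatility of volatility and of the leverage effect can converge at the rate $\sqrt{k_n}$ in the number of observation times. The return-based estimators of Wang and Mykland (2014) and Vetter (2015) reach only the fourth root of the sample size.

The theory in CT needs a very dense set of strikes. With tenor $T$ and log-strike mesh $\delta$, it assumes

$$k_n\,\delta\log(1/T)/\sqrt T\to0. \tag{1.1}$$

Each cross-section must therefore contain many more near-the-money options than there are observation times. This is demanding, because the number of such options falls with the tenor. We ask how far (1.1) can be relaxed by any method.

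The grid matters more for the dynamics of volatility than for its level. Strikes stay fixed while the price moves, so the standardized moneyness of each option has volatility of order $T^{-1/2}$. A small feature of the smile that the grid fails to resolve is thereby magnified into an apparent volatility move, perfectly correlated with the return. We show that the unavoidable part of this effect has size

$$A_n=T^{(1-r)/2}\exp\left(-2\pi^2\sigma_0^2T/\delta^2\right), \tag{1.2}$$

up to a factor $e^{O(\sqrt T/\delta)}$. Here $\sigma_0$ is spot volatility and $r\in[1,2)$ bounds the jump activity. The case $r=1$ corresponds to the summable jumps of CT.

We work with one expiration date, an equidistant log-strike grid, small quote errors and a nonparametric class of Markov models. There are three results.

First, the Riemann sums in CT do not attain (1.2). With exact Black–Scholes prices they can produce a spurious leverage effect of order $\delta/T$.

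Second, we replace them by the implied variance of a smoothly weighted strip of options. The contribution of the grid to the error then falls to (1.2).

Third, no estimator does uniformly better when the estimation window is short. We construct two stochastic volatility models with compound Poisson jumps that differ in leverage and in volatility of volatility. Their option panels, observed with small Gaussian errors of equal size across strikes, cannot be told apart reliably. For $r=1$, and provided that $k_nT$ and $k_n^2\Delta_n/T$ are polynomially small in $T$, where $\Delta_n$ is the sampling interval, the boundary that replaces (1.1) is $\delta=2\pi\sigma_0\sqrt{T/\log k_n}$.

Apart from CT and the expansions in Chong and Todorov (2023), the closest papers are Todorov (2019, 2021). They establish near rate-optimality for spot volatility and leverage estimated at one date, where the mesh determines how much observation error is averaged out. Our bounds concern the resolution of the grid in a panel, with the aggregate size of the observation error held fixed. Jiang and Tian (2007) study discretization errors in the level of the VIX, and Andersen et al. (2015) document spurious VIX moves caused by changes in the strike range. Liu (2026) obtains minimax rates for the integrated versions of our two estimands from returns alone. We know of no earlier lower bound for the effect of strike spacing on the estimation of volatility dynamics.

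Three ideas in the proofs come from elsewhere. Poisson summation is the classical explanation of the exponential accuracy of the trapezoidal rule; see Trefethen and Weideman (2014). Jacod and Reiß (2014) use small jumps to hide a diffusive parameter on a band of frequencies. Jagerman and Fogel (1956) show that sampling a function together with its derivative doubles the recoverable bandwidth. The last fact accounts for the constant in (1.2), since a high-frequency panel reveals both a price and a slope at each strike.

Section 2 gives the model, and Section 3 the data and the volatility estimators. Section 4 states the bounds, and Section 5 concludes. Appendix A contains estimates for characteristic functions, and Appendix B the remaining proofs.

## 2 Setting

Interest rates and dividends are zero. Under the risk-neutral measure $\mathbb Q$, the log-price $x$ and a latent state vector $Y$ satisfy

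$$
\begin{aligned}
dx_t&=\alpha(Y_t)dt+\sqrt{v(Y_t)}\,dW_t+\int\gamma(Y_{t-},z)\,\tilde{\mathfrak p}(dt,dz),\\
dY_t&=\mu(Y_t)dt+\Sigma(Y_t)\,d\mathbb W_t+\int\gamma^Y(Y_{t-},z)\,\tilde{\mathfrak p}(dt,dz).
\end{aligned}\tag{2.1}
$$

Here $W$ is the first coordinate of the Brownian motion $\mathbb W$, and $\tilde{\mathfrak p}$ is a compensated Poisson measure with intensity $dt\,F(dz)$. The drift $\alpha=-v/2-\int(e^\gamma-1-\gamma)dF$ makes $e^x$ a martingale. We fix $r\in[1,2)$, $\sigma_0>0$ and a large constant $K$.

**Assumption A.**

1. The dimensions of $Y$ and $\mathbb W$ are at most $K$. The initial values are deterministic, with $v(Y_0)=\sigma_0^2$.
2. The functions $\mu$ and $\Sigma$ are bounded by $K$ and $K$-Lipschitz. The function $v$ is $C^2$, takes values in $[1/K,K]$, and has first and second derivatives bounded by $K$.
3. For some function $0\le J\le K$ with $\int J^rdF\le K$, both $\gamma(\cdot,z)$ and $\gamma^Y(\cdot,z)$ are bounded by $J(z)$ and $J(z)$-Lipschitz.
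4. On the observation period, the statistical measure $\mathbb P$ is equivalent to $\mathbb Q$ and $\mathbb E^{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le K$.

The coefficients are unknown. Volatility may jump in either direction, alone or together with the price.

Let $V_t=v(Y_t)$ and $\vartheta=\Sigma(Y_0)^\top\nabla v(Y_0)$. Our estimands are the spot variance of $V$ and its spot covariance with $x$:

$$VV=|\vartheta|^2,\qquad LV=\sigma_0\vartheta_1 .$$

## 3 Option Data and Volatility Estimators

We observe $x$ and the options at the times $t_i=i\Delta_n$, $i=0,\dots,k_n$. The window has length $h=k_n\Delta_n\le T$. All options expire at $h+T$, and their log-strikes are $j\delta$, $j\in\mathbb Z$. We write

$$a=\frac{\delta}{\sqrt T},\qquad \omega=\frac{2\pi}{a},\qquad s_i=\frac{h+T-t_i}{T}\in[1,2],\qquad \zeta_i=\frac{x_{t_i}}{\sqrt T}.$$

Let $O_{ij}$ be the price at $t_i$ of the out-of-the-money option with log-strike $j\delta$. Its scaled version is $o_{ij}=T^{-1/2}e^{-(j\delta+x_{t_i})/2}O_{ij}$.

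**Assumption B.** We observe $\hat o_{ij}=o_{ij}+\sqrt{\Delta_n/a}\;\epsilon_{ij}$. Conditionally on the $\sigma$-field $\mathcal F$ of the model, the $\epsilon_{ij}$ are independent and centered, with fourth moments at most $K$.

With this scaling, the error in an option portfolio has variance $O(\Delta_n)$ for every mesh, which is the order of the variance of an increment of $V$. The assumption covers the proportional errors of CT, with bounded scale, in the regime $\delta/\sqrt T=O(\Delta_n)$ in which they obtain the rate $\sqrt{k_n}$. It also covers exact quotes.

Put $\lambda=u^2+T/4$ and $\iota=1/2+\mathrm iu/\sqrt T$, and define

$$\mathcal L_s(y,u)=\mathbb E^{\mathbb Q}\left[e^{\iota(x_{sT}-x_0)}\mid Y_0=y\right].$$

We have $O_{ij}=e^{x_{t_i}}\wedge e^{j\delta}-\mathbb E^{\mathbb Q}_{t_i}[e^{x_{h+T}}\wedge e^{j\delta}]$ and $e^x\wedge e^k=e^{(x+k)/2}e^{-|x-k|/2}$. Fourier inversion of the last factor gives the formula of Lewis (2001):

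$$o_{ij}=\frac1{2\pi}\int_{\mathbb R} e^{-\mathrm iu(ja-\zeta_i)}\,\frac{1-\mathcal L_{s_i}(Y_{t_i},u)}{\lambda}\,du. \tag{3.1}$$

In the Black–Scholes model with variance $v$, we have $\mathcal L_s=e^{-sv\lambda/2}$.

Given estimates $\hat V_i$ of $V_{t_i}$, we use the statistics of CT without truncation:

$$\widehat{VV}=\frac1h\sum_{i=2}^{k_n}\left((\Delta_i\hat V)^2+2\Delta_{i-1}\hat V\,\Delta_i\hat V\right),\qquad \widehat{LV}=\frac1h\sum_{i=1}^{k_n}\Delta_ix\,\Delta_i\hat V. \tag{3.2}$$

Here $\Delta_i$ denotes the increment from $t_{i-1}$ to $t_i$. The autocovariance correction goes back to Zhou (1996).

CT take $\hat V_i=-2u^{-2}\log|\hat{\mathcal L}_i|$ for a fixed $u>0$. With exact quotes and $\xi=u/\sqrt{s_iT}$,

$$\hat{\mathcal L}_i=1-(\xi^2+\mathrm i\xi)\,e^{-x_{t_i}}\,\delta\sum_je^{(\mathrm i\xi-1)(j\delta-x_{t_i})}O_{ij}. \tag{3.3}$$

Out-of-the-money prices have a kink at the money, and the position of this kink between two strikes enters (3.3).

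**Proposition 3.1.** *Consider the Black–Scholes model with volatility $\sigma_0$, so that $VV=LV=0$. Let quotes be exact and $x_0=\delta/4$. Suppose that $T\to0$, $k_n\to\infty$, $\delta=o(\sqrt T)$ and $h=o(\delta^2)$. Then the statistics (3.2) based on (3.3) satisfy*

$$\frac T\delta\,\widehat{LV}\xrightarrow{\ \mathbb P\ }-\frac{\sigma_0^2}2e^{\sigma_0^2u^2/2},\qquad \frac{T^2}{\delta^2}\,\widehat{VV}\xrightarrow{\ \mathbb P\ }\frac{\sigma_0^2}4e^{\sigma_0^2u^2}.$$

For example, both statistics diverge if $\delta=T^{3/4}$, $\Delta_n=T^2$ and $k_n\sim T^{-1/8}$, even though (1.1) holds. CT note that their estimators can be inconsistent when $\delta/\sqrt T\gg\Delta_n$. The proposition shows that this happens even without observation errors.

To remove the kink, we compare the observed portfolio with a Black–Scholes portfolio on the same grid. Write $\tilde f(u)=\int e^{\mathrm iuz}f(z)dz$. Fix a function $w\ne0$ such that $\tilde w$ is smooth, even, nonnegative and supported in $\{1\le|u|\le2\}$. Set

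$$\hat\Pi_i=a\sum_jw(ja-\zeta_i)\,\hat o_{ij}.$$

Let $\Pi^{BS}(s_i,\zeta_i,v)$ be the same sum computed from Black–Scholes prices with variance $v$. Our spot variance estimator is

$$\hat V_i\in\operatorname*{argmin}_{v\in[1/(2K),\,2K]}\left|\Pi^{BS}(s_i,\zeta_i,v)-\hat\Pi_i\right|. \tag{3.4}$$

It uses neither $r$ nor $\sigma_0$.

## 4 Upper and Lower Bounds

**Assumption C.** We have $T\to0$, $k_n\to\infty$ and $\delta\le\sqrt T$. For some fixed $N\in\mathbb N$,

$$k_nT^{2-r}\log^2T\le1,\qquad k_n\Delta_n\le T^r,\qquad \Delta_n\ge T^N .$$

For $r=1$, these are the counterparts of the conditions $k_nT\to0$, $k_n\Delta_n=O(T)$ and $k_nT^N/\Delta_n\to0$ in CT, with an extra logarithm in the first. Condition (1.1) has been dropped. Below, "uniformly" means over all models and error laws that satisfy Assumptions A and B. Note that $A_n=T^{(1-r)/2}e^{-\sigma_0^2\omega^2/2}$.

**Theorem 4.1.** *Suppose that Assumptions A, B and C hold and that $\delta=o(\sqrt T)$. Then the estimator (3.4) satisfies $\hat V_0-V_0=O_{\mathbb P}(T^{1-r/2})$ uniformly. If also $A_n\le1$, there is a constant $C$ such that the statistics (3.2) based on (3.4) satisfy, uniformly,*

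$$|\widehat{VV}-VV|+|\widehat{LV}-LV|=O_{\mathbb P}\left(k_n^{-1/2}+A_ne^{C\omega}\right).$$

The lower bound needs only a small subclass. Fix a smooth function $v:\mathbb R\to[\sigma_0^2/2,2\sigma_0^2]$ with bounded derivatives of all orders and $v(y)=\sigma_0^2+y$ near zero. For $|\theta|\le1$, let

$$Y_t=\theta W_t+\overline W_t,\qquad\text{so that}\qquad VV=1+\theta^2,\quad LV=\sigma_0\theta, \tag{4.1}$$

where $\overline W$ is a Brownian motion independent of $W$. Let $x_0=0$. The price has independent compound Poisson jumps, with a Lévy measure $\nu$ on $[-1,1]$ such that $\int|z|^r\nu(dz)\le1$. Take $\mathbb P=\mathbb Q$ and standard normal $\epsilon_{ij}$.

We assume that $K$ is large enough for these models to satisfy Assumptions A and B. Let $\mathbb P_{\theta,\nu}$ be the law of all the data $(x_{t_i},\hat o_{ij})_{i,j}$, and put

$$B_n=k_n^{-1}\left(T+k_n\Delta_n/T\right)^{-1/2}.$$

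**Theorem 4.2.** *Suppose that Assumption C holds and that $\sigma_0^2\omega^2\le\log(1/T)$. There is a constant $C\ge1$ with the following property. For large $n$ and all $\theta,\theta'\in[-1,1]$ with $|\theta'-\theta|\le e^{-C\omega}A_n$, there are Lévy measures $\nu,\nu'$ as above, depending on $n$, such that*

$$d_{TV}\left(\mathbb P_{\theta,\nu},\mathbb P_{\theta',\nu'}\right)\le e^{C\omega}\,\frac{|\theta'-\theta|}{B_n}+o(1). \tag{4.2}$$

*Consequently, with $d_n=1\wedge e^{-2C\omega}(A_n\wedge B_n)$, any estimators $\widetilde{VV}$ and $\widetilde{LV}$ satisfy, for large $n$,*

$$\sup_{\theta,\nu}\mathbb P_{\theta,\nu}\left(|\widetilde{VV}-VV|\ge \frac{d_n}2\right)\ge\frac14,\qquad \sup_{\theta,\nu}\mathbb P_{\theta,\nu}\left(|\widetilde{LV}-LV|\ge\frac{\sigma_0d_n}2\right)\ge\frac14 .$$

The restriction on $\omega$ holds whenever $A_n\ge k_n^{-1/2}$. Thus, if $\delta=o(\sqrt T)$ and $k_n^{-1/2}\le A_n\le1\wedge B_n$, the minimax error for both estimands is $A_ne^{O(\omega)}$. The two theorems also locate two critical meshes:

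$$\delta^*=2\pi\sigma_0\sqrt{\frac{T}{\log(k_nT^{1-r})}},\qquad \delta^{**}=2\pi\sigma_0\sqrt{\frac{T}{(r-1)\log(1/T)}}\quad(r>1).$$

**Corollary 4.3.** *Suppose that Assumption C holds, and let $\kappa>0$ be arbitrary.*

1. *If $\limsup\delta/\delta^*<1$, both estimands can be estimated uniformly at the rate $\sqrt{k_n}$. If $\liminf\delta/\delta^*>1$ and $k_n(T+k_n\Delta_n/T)\le T^\kappa$, neither can.*
2. *Let $r=1$ and $k_n^2(T+k_n\Delta_n/T)\le T^\kappa$. Then each estimand has a uniformly consistent estimator if and only if $\delta=o(\sqrt T)$.*
3. *Let $r>1$. If $\limsup\delta/\delta^{**}<1$, both estimands have uniformly consistent estimators. If $\liminf\delta/\delta^{**}>1$ and $k_n^2(T+k_n\Delta_n/T)\le T^\kappa$, then for any fixed $\theta,\theta'\in[-1,1]$ the distance in (4.2) tends to zero. In that case neither estimand is uniformly consistently estimable, and no rule for the sign of $LV$ asymptotically beats a coin toss in the worst case.*

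All the conditions on $k_n$ and $\Delta_n$ hold, for instance, when $\Delta_n=T^3$ and $k_n\sim T^{-c}$ with $0<c<\min(1/2,2-r)$. In part 3, Theorem 4.1 still recovers the spot variance at a polynomial rate as long as $\delta=o(\sqrt T)$. A grid can therefore be fine enough to measure volatility and too coarse to reveal the direction in which it moves with the price.

*Remark 4.4.* The construction behind Theorem 4.2 works as follows. Raising $\theta$ adds a multiple of the return to the variance, which changes the response of each option to the price by a multiple of its vega. We modify the jumps so that the smile acquires a ripple. The ripple restores the original price at every listed strike, and its slope there cancels the vega term. Prescribing values and slopes on a grid of mesh $a$ takes frequencies up to $\omega=2\pi/a$, where the diffusion damps the effect of jumps by $e^{-\sigma_0^2\omega^2/2}$. This gives $A_n$. The terms of second order in the movements over the window give $B_n$.

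## 5 Conclusion

In the setting studied here, the strike grid affects option-based estimates of volatility dynamics through an aliasing term that is exponentially small in $T/\delta^2$. A simple implied variance attains this error, and for short windows no estimator improves its exponent.

CT allow non-Markov dynamics and irregular grids, and they prove feasible central limit theorems; we have not treated these. Our upper bound covers exact quotes and proportional errors of the size in Assumption B, while our lower bound uses errors of equal size across strikes. The critical mesh remains open when quotes are known to be exact or to have proportional errors, when several tenors are used, and when $k_n^2\Delta_n\gg T$.

## Appendix

We write $\lesssim$ for an inequality up to a constant that depends only on $K,r,N,\sigma_0$ and the fixed auxiliary functions. Constants $c,C>0$ may change from line to line, and $T$ is small. Put $b=T^{1-r/2}\ge\sqrt T$, $L=\log(1/T)$ and $\langle u\rangle=(1+u^2)^{1/2}$.

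## A Estimates for Characteristic Functions

The expansions of Chong and Todorov (2023) hold for $u$ in a compact set. We need bounds for all large $u$. Let

$$D_s(y,u)=\mathcal L_s(y,u)-e^{-sv(y)\lambda/2}.$$

**Lemma A.1.** *Under Assumption A, for $s\in[0,2]$ and $|u|\ge1$,*

$$|D_s(y,u)-D_s(y',u)|\lesssim b\min(1,|u||y-y'|), \tag{A.1}$$

$$|D_s(y,u)|+u^{-2}|\partial_sD_s(y,u)|\lesssim b\left(|u|^3e^{-s(v(y)-Cb)u^2/2}+\sqrt T\right). \tag{A.2}$$

*Proof.* Expectations are under $\mathbb Q$. Put $X_s=x_{sT}-x_0$, $\bar Y_s=Y_{sT}$, $Z_s=e^{\iota X_s}$ and $v=v(y)$. Primes denote the solution started from $y'$ with the same noise. For a variable $U$ determined at time $sT$, let

$$\|U\|^2=\mathbb E\left[(1+|Z_s|^2+|Z'_s|^2)|U|^2\right].$$

The weights $|Z_s|^2=e^{X_s}$ and $|Z'_s|^2$ are probability densities. Under either change of measure, $W$ gains a bounded drift and the jump compensator is multiplied by $1+O(J)$. Since $\int J^2dF\lesssim1$, the Itô isometry and Gronwall's lemma apply under all three measures and give

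$$\|\bar Y_s-y\|\lesssim\sqrt T,\qquad \|(\bar Y_s-y)-(\bar Y_s'-y')\|+\|X_s-X_s'\|\lesssim\sqrt T\,|y-y'|. \tag{A.3}$$

By Itô's formula, $\partial_s\mathcal L_s=\mathbb E[Z_s\Psi(\bar Y_s)]$, where

$$\Psi(y)=-\frac{\lambda}2v(y)+\psi(y),\qquad \psi(y)=T\int\left(e^{\iota\gamma}-1-\iota(e^\gamma-1)\right)dF .$$

The derivative of the last integrand in $\gamma$ is $\iota(e^{\iota\gamma}-e^\gamma)=O(|\iota|^r|\gamma|^{r-1})$, and $|\iota|^2=\lambda/T$. Hence $\psi$ is bounded and Lipschitz with constant $Cb\lambda^{r/2}\le Cb\lambda$. With $G_s=-\frac\lambda2(v(\bar Y_s)-v)+\psi(\bar Y_s)$, we obtain

$$\partial_sD_s=-\frac{\lambda v}2D_s+\mathbb E[Z_sG_s],\qquad D_s=\int_0^se^{-(s-q)\lambda v/2}\,\mathbb E[Z_qG_q]\,dq. \tag{A.4}$$

By (A.3) and the bounds on the derivatives of $v$, we have $\|G_s\|\lesssim b\lambda$ and $\|G_s-G'_s\|\lesssim b\lambda|y-y'|$. Also, $|Z_s-Z'_s|\le|\iota|(|Z_s|+|Z'_s|)|X_s-X'_s|$. Therefore

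$$|\mathbb E[Z_sG_s]|\lesssim b\lambda,\qquad |\mathbb E[Z_sG_s-Z_s'G_s']|\lesssim b\lambda|u||y-y'|.$$

The kernel in (A.4) and its derivative in $v$ both have integrals of order $1/\lambda$. This proves (A.1).

For (A.2), note that $\operatorname{Re}\Psi(y)\le-\lambda(v-Cb)/2$, and let $E_s=e^{-s\lambda(v-Cb)/2}$. Since $\partial_s\mathcal L_s=\Psi(y)\mathcal L_s+O(\lambda\sqrt T)$, variation of constants gives

$$|\mathcal L_s|\lesssim E_s+\sqrt T.$$

Next let $g_s=\mathbb E[Z_s(v(\bar Y_s)-v)]$. Let $\alpha^V$ be the bounded drift function of $V$, and let $\ell=\sqrt v\,(\Sigma^\top\nabla v)_1$, which is a bounded Lipschitz function. The product rule gives

$$\partial_sg_s=\mathbb E\left[Z_s\Psi(\bar Y_s)(v(\bar Y_s)-v)\right]+T\,\mathbb E\left[Z_s\left(\alpha^V+\iota\ell+\int(e^{\iota\gamma}-1)\left(v(\cdot+\gamma^Y)-v(\cdot)\right)dF\right)(\bar Y_s)\right].$$

The first term is $\Psi(y)g_s+O(\lambda T)$. The term with $\ell$ is $T\iota\ell(y)\mathcal L_s+O(|u|T)$. The drift and jump terms are $O(T|\iota|^{r-1})=O(\lambda b\sqrt T)$. Hence

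$$\partial_sg_s=\Psi(y)g_s+O\left(|u|\sqrt TE_s+\lambda b\sqrt T\right),\qquad\text{so}\qquad |g_s|\lesssim|u|\sqrt TE_s+b\sqrt T .$$

It follows that

$$\mathbb E[Z_sG_s]=-\frac\lambda2g_s+\psi(y)\mathcal L_s+O(\lambda b\sqrt T)=O\left(\lambda b\,(|u|E_s+\sqrt T)\right).$$

Inserting this in (A.4) proves (A.2). ∎

For the model (4.1) without jumps, write $\Phi(s,y,\theta)$ for $\mathcal L_s(y,u)$, suppressing $u$.

**Lemma A.2.** *Let $\partial$ be any fixed partial derivative in $(s,y,\theta,u)$, possibly of order zero. Uniformly in $s\in[1,2]$, $y,u\in\mathbb R$ and $|\theta|\le1$,*

$$|\partial(\lambda^{-1}\partial_y\Phi)|\lesssim e^{-cu^2},\qquad |\partial(\lambda^{-1}\partial_\theta\Phi)|\lesssim\sqrt T\,e^{-cu^2}, \tag{A.5}$$

$$\left|\partial\left(\Phi-e^{-sv(y)u^2/2}\right)\right|\lesssim\sqrt T\,\langle u\rangle^Ce^{-sv(y)u^2/2}+T. \tag{A.6}$$

*Proof.* Write $\theta W+\overline W=\sqrt{1+\theta^2}\,W^Y$ and $W=\rho W^Y+\sqrt{1-\rho^2}\,W^\perp$. The Brownian motions $W^Y$ and $W^\perp$ are independent, and $\rho=\theta/\sqrt{1+\theta^2}$ satisfies $\rho^2\le1/2$.

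Treat $\varsigma=\sqrt T\in[0,1]$ as a parameter and put $\mathfrak z=\varsigma/2+\mathrm iu$. Rescaling time and integrating out $W^\perp$ gives

$$\Phi=\mathbb E\exp\left(\mathfrak z\left(\rho\sqrt s\,M-\tfrac12\varsigma sI\right)+\tfrac12\mathfrak z^2(1-\rho^2)sI\right).$$

Here $M=\int_0^1\sigma_q\,dW^Y_q$, $I=\int_0^1\sigma_q^2dq$ and $\sigma_q^2=v(y+\varsigma\sqrt{s(1+\theta^2)}\,W^Y_q)$.

The variables $M$ and $I$ are smooth in $(\varsigma,s,y,\theta)$, and their derivatives have bounded moments of all orders. Moreover, $M$ has bounded exponential moments and $\sigma_0^2/2\le I\le2\sigma_0^2$. So $\Phi$ is smooth in these parameters and entire in $u$, and all its derivatives are $O(e^{-c(\operatorname{Re}u)^2})$ on $|\operatorname{Im}u|\le2$.

At $\varsigma=0$, a Gaussian calculation gives

$$\Phi=e^{-sv(y)u^2/2},\qquad \partial_\varsigma\Phi=-\tfrac{\mathrm i}4s^2u^3\theta\sqrt{v(y)}\,v'(y)\,e^{-sv(y)u^2/2}.$$

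Taylor's formula in $\varsigma$ yields (A.6). Since $\partial_\theta\Phi=0$ at $\varsigma=0$, it also yields the factor $\sqrt T$ in (A.5).

Finally, $\Phi=1$ at the zeros $u=\pm\mathrm i\sqrt T/2$ of $\lambda$, where $\iota\in\{0,1\}$. The quotients in (A.5) are thus entire. The maximum principle on $|u|\le1$ and Cauchy's estimates give (A.5) near the origin as well. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Regard (3.3) as a function of the log-price $x$ and the tenor $\tau=sT$. Let $\varphi(\xi)=e^{-\tau\sigma_0^2(\xi^2+\mathrm i\xi)/2}$. If the sum in (3.3) is replaced by an integral over log-strikes, the result is $\varphi(\xi)$ for every real $\xi$. This is the spanning identity, equation (3.1) in CT. With $\xi_m=\xi+2\pi m/\delta$, Poisson summation therefore gives

$$\hat{\mathcal L}-\varphi(\xi)=-(\xi^2+\mathrm i\xi)\sum_{m\ne0}e^{2\pi\mathrm imx/\delta}\,\frac{1-\varphi(\xi_m)}{\xi_m^2+\mathrm i\xi_m}.$$

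For $\xi=u/\sqrt\tau$, the last fraction equals $\delta^2(2\pi m)^{-2}(1+O(a/|m|))$, and its derivative in $\tau$ is $O(\delta^2m^{-2}T^{-1})$. For $0\le z\le1$,

$$\sum_{m\ne0}\frac{e^{2\pi\mathrm imz}}{(2\pi m)^2}=\frac12\left(z^2-z+\frac16\right).$$

Throughout the window, $x/\delta=1/4+o_{\mathbb P}(1)$ and $\tau/T\to1$. Hence $\partial_x\hat{\mathcal L}=(1+o_{\mathbb P}(1))u^2\delta/(4T)$ and $\hat{\mathcal L}\to e^{-\sigma_0^2u^2/2}$.

Since $|\varphi(u/\sqrt\tau)|$ is constant, we also have $\partial_\tau\hat V=O(\delta^2/T^2)$. Over one step this contributes $o(\delta\sqrt{\Delta_n}/T)$. Thus, uniformly in $i$,

$$\Delta_i\hat V=-\frac{\delta}{2T}e^{\sigma_0^2u^2/2}\left(\Delta_ix+o_{\mathbb P}(1)(|\Delta_ix|+\sqrt{\Delta_n})\right).$$

The law of large numbers completes the proof. ∎

### B.2 Proof of Theorem 4.1

By Assumption A.4 and the Cauchy–Schwarz inequality, uniform bounds in probability pass from $\mathbb Q$ to $\mathbb P$. We therefore take $\mathbb P=\mathbb Q$. Put $\varrho_n=k_n^{-1/2}+A_ne^{C\omega}$. Assumption C implies

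$$bL\le k_n^{-1/2},\qquad b\Delta_n/T\le\sqrt{\Delta_n/k_n},\qquad \sqrt h\le b. \tag{B.1}$$

**Step 1: decomposition of the portfolio.** Poisson summation gives

$$a\sum_jw(ja-\zeta)e^{-\mathrm iu(ja-\zeta)}=\sum_me^{\mathrm im\omega\zeta}\tilde w(u-m\omega).$$

Combining this with (3.1), we get

$$\hat\Pi_i=\Pi^{BS}(s_i,\zeta_i,V_{t_i})+R_i+\eta_i.$$

Here $\eta_i=\sqrt{a\Delta_n}\sum_jw(ja-\zeta_i)\epsilon_{ij}$ and $R_i=R(s_i,\zeta_i,Y_{t_i})$, with

$$R(s,\zeta,y)=-\frac1{2\pi}\sum_me^{\mathrm im\omega\zeta}\int\tilde w(u-m\omega)\frac{D_s(y,u)}\lambda\,du .$$

Likewise, the vega of the portfolio is

$$\mathcal V(s,\zeta,v):=\partial_v\Pi^{BS}=\frac s{4\pi}\sum_me^{\mathrm im\omega\zeta}\int\tilde w(u-m\omega)e^{-sv\lambda/2}du .$$

The supports of the functions $\tilde w(\cdot-m\omega)$ are disjoint subsets of $\{|u|\ge1\}$. For $m\ne0$ they lie in $\{|u|\ge\omega-2\}$. By (A.2), $|R_i|\lesssim b$. Given $\mathcal F$, the $\eta_i$ are independent and centered, with fourth moments $O(\Delta_n^2)$.

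Since $\omega\to\infty$, the term $m=0$ dominates in $\mathcal V$. Hence $c\le\mathcal V\le C$ for $v\in[1/(2K),2K]$, and $\partial_s\mathcal V$ and $\partial_v\mathcal V$ are bounded there.

With probability tending to one uniformly, $\sup_{t\le h}|V_t-\sigma_0^2|\le1/L$ and $\max_i|\eta_i|\le1/L^2$. We work on this event. There $\hat V_i$ solves $\Pi^{BS}(s_i,\zeta_i,\hat V_i)=\hat\Pi_i$, and

$$|\hat V_i-V_{t_i}|\lesssim b+|\eta_i|. \tag{B.2}$$

This proves the first claim.

**Step 2: increments of $R$.** Let $q_n=e^{-\sigma_0^2\omega^2/2+C\omega}+\sqrt T$, so that $bq_n/\sqrt T\le\varrho_n$. For $v\ge\sigma_0^2-2/L$,

$$\int_{|u|\ge\omega-2}|u|^3e^{-vu^2/2}du\lesssim q_n. \tag{B.3}$$

Indeed, if $\omega\le L$ then $\omega^2/L\le\omega$, and if $\omega>L$ the integral is $O(\sqrt T)$. In particular, $|\partial_\zeta\mathcal V|\lesssim q_n$ for such $v$.

Since $\Delta_n\ge T^N$, we also have, for every $z\ge0$,

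$$\int_{|u|\ge1}\frac{\min(1,|u|z)}{u^2}du\lesssim L(z+\Delta_n),\qquad \int_{|u|\ge1}\frac{\min(1,u^2z)}{u^2}du\lesssim\sqrt z .$$

We now change the three arguments of $R$ one at a time.

- By (A.1), changing $y$ costs at most $CbL(|\Delta_iY|+\Delta_n)$.
- Changing $\zeta$ affects only the terms with $m\neq0$. On their supports the phase changes by $O(\min(1,|u||\Delta_i\zeta|))$. By (A.2) and (B.3), the cost is at most $Cbq_n|\Delta_i\zeta|+Cb\sqrt TL(|\Delta_i\zeta|+\Delta_n)$.
- Changing $s$ by $\Delta_n/T$ changes $D$ by at most $Cb\min(1,u^2\Delta_n/T)(|u|^3e^{-cu^2}+\sqrt T)$. The cost is at most $Cb\Delta_n/T+Cb\sqrt{\Delta_n}$.

By (B.1), it follows that

$$|\Delta_iR|\lesssim\varrho_n\varpi_i,\qquad \varpi_i=|\Delta_ix|+|\Delta_iY|+\sqrt{\Delta_n}+|\eta_i|+|\eta_{i-1}| .$$

**Step 3: increments of $\hat V$.** Let $\mathcal V_i=\mathcal V(s_i,\zeta_i,V_{t_i})$, and let $\bar{\mathcal V}_i$ be the average of $\mathcal V(s_i,\zeta_i,\cdot)$ between $V_{t_i}$ and $\hat V_i$. Then $\hat V_i-V_{t_i}=(R_i+\eta_i)/\bar{\mathcal V}_i$. The bounds on the derivatives of $\mathcal V$ give

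$$|\Delta_i(R/\bar{\mathcal V})|\lesssim|\Delta_iR|+b\left(\frac{\Delta_n}T+q_n|\Delta_i\zeta|+|\Delta_iV|+|\Delta_i(R/\bar{\mathcal V})|+|\eta_i|+|\eta_{i-1}|\right).$$

As $b\to0$, the repeated term can be absorbed on the left, so $|\Delta_i(R/\bar{\mathcal V})|\lesssim\varrho_n\varpi_i$.

Put $e_i=\eta_i/\mathcal V_i$. By (B.2), $|\eta_i/\bar{\mathcal V}_i-e_i|\lesssim b|\eta_i|+\eta_i^2$. For a sequence $(z_i)$, let $\|z_i\|_n^2=h^{-1}\sum_iz_i^2$. Since $\|\varpi_i\|_n=O_{\mathbb P}(1)$ and $\|\eta_i^2\|_n=O_{\mathbb P}(\sqrt{\Delta_n})$, we conclude that

$$\|\Delta_i\hat V-\Delta_iV-\Delta_ie\|_n=O_{\mathbb P}(\varrho_n). \tag{B.4}$$

**Step 4: reduction to Brownian increments.** We claim that

$$\|\Delta_iV-\vartheta^\top\Delta_i\mathbb W\|_n+\|\Delta_ix-\sigma_0\Delta_iW\|_n=O_{\mathbb P}(b). \tag{B.5}$$

The drifts and the variation of the diffusion coefficients contribute $O_{\mathbb P}(\sqrt h)$.

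For the jumps, fix $M\ge1$ and put $\varepsilon=Mh^{1/r}$. A Poisson point with $J>\varepsilon$ occurs in the window with probability at most $KM^{-r}$. The compensator of such points contributes $O(\Delta_n\varepsilon^{2-2r})=O(\varepsilon^{2-r})$ to the squared norms. The compensated remaining jumps contribute $O(\varepsilon^{2-r})$ in expectation. Since $\varepsilon^{2-r}\le Mb^2$, the claim follows.

**Step 5: conclusion.** By (B.4), (B.5) and the Cauchy–Schwarz inequality, we may replace $\Delta_i\hat V$ by $\vartheta^\top\Delta_i\mathbb W+\Delta_ie$ and $\Delta_ix$ by $\sigma_0\Delta_iW$ in (3.2). The cost is $O_{\mathbb P}(\varrho_n+\varrho_n^2)$. Because $A_n\le1$, the square is absorbed by enlarging $C$.

The purely Brownian terms equal $VV$ and $LV$ up to $O_{\mathbb P}(k_n^{-1/2})$. Given $\mathcal F$, the $e_i$ are independent and centered, with variances $O(\Delta_n)$. The terms linear in $e$ are therefore $O_{\mathbb P}(\sqrt{k_n}\Delta_n/h)=O_{\mathbb P}(k_n^{-1/2})$. The quadratic terms obey the same bound, because

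$$(\Delta_ie)^2+2\Delta_{i-1}e\,\Delta_ie=e_i^2-e_{i-1}^2-2e_{i-2}e_i+2e_{i-2}e_{i-1}$$

and the squares telescope. ∎

### B.3 Proof of Theorem 4.2

Put $\beta=\theta'-\theta$. We write $\preceq$ for an inequality up to a factor $e^{C\omega}$. Since $2\pi\le\omega\lesssim\sqrt L$, such factors absorb constants and powers of $\omega$, and they are $T^{-o(1)}$.

**Step 1: the first Lévy measure.** Let $p=2N+4$. Let $\mathcal A$ be the space of functions $G=c+\tilde g$, with norm

$$\|G\|_{\mathcal A}=|c|+C_p\sup_z\langle z\rangle^p|g(z)|.$$

We choose $C_p$ so that $\langle\cdot\rangle^{-p}*\langle\cdot\rangle^{-p}\le C_p\langle\cdot\rangle^{-p}$. Then $\mathcal A$ is a Banach algebra under pointwise multiplication. Translations in $u$ preserve the norm, and

$$\|G\|_\infty\lesssim\|G\|_{\mathcal A}\lesssim\|G\|_{L^1}+\|G^{(p)}\|_{L^1}. \tag{B.6}$$

With a function $\mathfrak n\ge0$ supported in $|z|\le T^{-1/2}$, associate the measure

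$$\nu(dz)=T^{-3/2}e^{-z/2}\,\mathfrak n(z/\sqrt T)\,dz. \tag{B.7}$$

It satisfies $T\int e^{\iota z}\nu(dz)=\tilde{\mathfrak n}(u)$ for all complex $u$.

For the first model take $\mathfrak n(z)=c_0b\langle z\rangle^{-p}\mathbf 1_{\{|z|\le T^{-1/2}\}}$. A small constant $c_0$ ensures $\int|z|^r\nu(dz)\le1/2$. The mass of $\nu$ is $O(T^{-r/2})$, and $\int(e^z-1)\nu(dz)=0$ because $\mathfrak n$ is even. Thus in this model

$$\mathcal L_s=e^{s\psi}\Phi(s,y,\theta),\qquad \psi(u)=\tilde{\mathfrak n}(u)-\tilde{\mathfrak n}(\mathrm i\sqrt T/2),\qquad \|\psi\|_{\mathcal A}\lesssim b .$$

**Step 2: matching values and slopes.** Let $\mathsf P[G](u)=\sum_mG(u+m\omega)$. The numbers $G_j=\frac1{2\pi}\int e^{-\mathrm iuja}G(u)du$ are $1/a$ times the Fourier coefficients of $\mathsf P[G]$. By Parseval's identity,

$$\Big(\sum_j|G_j|^2\Big)^{1/2}\le a^{-1}\|\mathsf P[G]\|_\infty. \tag{B.8}$$

Take an even smooth probability density supported in $[-1,1]$. Let $\kappa_0$ and $\kappa_1$ be its convolutions with $(1-|u|/\omega)_+$ and with $\omega^{-1}\operatorname{sgn}(u)\mathbf 1_{\{|u|<\omega\}}$, respectively. They are supported in $[-\omega-1,\omega+1]$, have bounded derivatives of each order, and satisfy

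$$\mathsf P[\kappa_0]=\mathsf P[u\kappa_1]=1,\qquad \mathsf P[u\kappa_0]=\mathsf P[\kappa_1]=0 .$$

Before smoothing, these identities follow by adding the values at $u$ and $u-\omega$ for $0<u<\omega$. Convolution with a centered density preserves them.

Define

$$H(s,y)=e^{s\psi}\,\frac{\Phi(s,y,\theta')-\Phi(s,y,\theta)}{\lambda},\qquad \Lambda(s,y)=e^{s\psi}\,\frac{\partial_y\Phi(s,y,\theta')}{\lambda}.$$

Let $H_0$ and $\Lambda_0$ be their values at $(s,y)=(1,0)$, and set

$$S_0=-\kappa_0\,\mathsf P[H_0]-\kappa_1\,\mathsf P\left[uH_0-\mathrm i\beta\sqrt T\,\Lambda_0/\sigma_0\right].$$

For every real $\mathsf w$, with $\zeta=\sigma_0\mathsf w/\sqrt T$, the four identities give

$$\mathsf P[G_0]=0,\qquad\text{where}\quad G_0=(1+\mathrm iu\zeta)(H_0+S_0)+\beta\mathsf w\Lambda_0 . \tag{B.9}$$

Since $\kappa_0$ is even and $\kappa_1$ is odd, $S_0(-u)=\overline{S_0(u)}$. Moreover,

$$\|S_0\|_{\mathcal A}\lesssim|\beta|\sqrt T. \tag{B.10}$$

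To see this, expand the periodizations. In each term, the translate of $e^\psi$ has bounded norm, and the remaining factor is estimated by (B.6) and (A.5). The sum over $m$ is bounded because each point lies in at most three translates of $[-\omega-1,\omega+1]$.

**Step 3: the second Lévy measure.** Let $U=[-\omega-2,\omega+2]$ and $\Phi_0=\Phi(1,0,\theta')$. The assumption $\sigma_0^2\omega^2\le L$ gives $e^{-\sigma_0^2u^2/2}\ge T^{1/2+o(1)}$ on $U$. By (A.6), we therefore have on $U$

$$\Phi_0=(1+o(1))e^{-\sigma_0^2u^2/2},\qquad |\partial\Phi(s,y,\theta')|\preceq|\Phi_0|\quad\text{for } s\in[1,2],\ |y|\le1/\omega. \tag{B.11}$$

So $1/\Phi_0$ and its first $p$ derivatives are $\preceq e^{\sigma_0^2\omega^2/2}$ on $U$.

Put $f=S_0e^{-\psi}/\Phi_0$. We may multiply $1/\Phi_0$, or any polynomial in $u$, by a smooth cutoff supported in $U$ that equals one on the support of $S_0$. Then (B.6) and (B.10) give

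$$\|f\|_{\mathcal A}+\|\lambda f\|_{\mathcal A}\preceq|\beta|\sqrt T\,e^{\sigma_0^2\omega^2/2}=b|\beta|/A_n .$$

If the constant in the hypothesis $|\beta|\le e^{-C\omega}A_n$ is large enough, then $\lambda f$ has norm $o(1)$. Define $g$ by

$$\tilde g=\lambda^{-1}\log(1+\lambda f)=f\sum_{l\ge0}\frac{(-\lambda f)^l}{l+1}.$$

The function $\tilde g$ is Hermitian and supported in $[-\omega-1,\omega+1]$. Hence $g$ is real and smooth, and

$$|g(z)|+|g'(z)|+|g''(z)|\preceq\frac{b|\beta|}{A_n}\langle z\rangle^{-p}. \tag{B.12}$$

Let $g_c(z)=g(z)\chi(\sqrt Tz)$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put

$$\mathfrak n_1=\mathfrak n+\tfrac T4g_c-g_c''.$$

By (B.12), again for a large enough constant in the hypothesis, $0\le\mathfrak n_1\le2\mathfrak n$. Let $\nu'$ be the measure (B.7) associated with $\mathfrak n_1$. Then $\int|z|^r\nu'(dz)\le1$.

The transform of $\mathfrak n_1-\mathfrak n$ is $\lambda\tilde g_c$, which vanishes at $u=\pm\mathrm i\sqrt T/2$. So $\nu'$ has the same mass as $\nu$, and $\int(e^z-1)\nu'(dz)=0$. In the second model, therefore,

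$$\mathcal L_s=e^{s\psi+s\lambda\tilde g_c}\,\Phi(s,y,\theta').$$

By (B.12), $|\tilde g_c-\tilde g|\lesssim T^{N+1}\langle u\rangle^{-2}$. Consequently,

$$\frac{\mathcal L_s-e^{s\psi}\Phi(s,y,\theta')}{\lambda}=S(s,y)+O\left(T^{N+1}\langle u\rangle^{-2}\right), \tag{B.13}$$

where

$$S(s,y)=S_0\,e^{(s-1)\psi}\,\frac{\Phi(s,y,\theta')}{\Phi_0}\cdot\frac{(1+\lambda f)^s-1}{\lambda f}.$$

The last fraction is read as $s$ where $f=0$. Note that $S(1,0)=S_0$. By (B.10) and (B.11), for $s\in[1,2]$ and $|y|\le1/\omega$,

$$|S(s,y)-S_0|\preceq|\beta|\sqrt T\,(s-1+|y|)\,\mathbf 1_U. \tag{B.14}$$

**Step 4: comparison of prices.** Let $1\le s\le1+h/T$, $\zeta=\sigma_0\mathsf w/\sqrt T$ and $y'=y+\beta\mathsf w$. Suppose that

$$|\mathsf w|,\ |y|,\ |y'|\le\Xi\sqrt h\le1/\omega\qquad\text{for some }\Xi\ge1 .$$

Let $o_j$ be the scaled prices of the first model at $(s,\zeta,y)$, and $o'_j$ those of the second model at $(s,\zeta,y')$. By (3.1) and (B.13), $o_j-o'_j=G_j$, where

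$$G=e^{\mathrm iu\zeta}\left(H(s,y)+\beta\mathsf w\int_0^1\Lambda(s,y+q\beta\mathsf w)\,dq+S(s,y')\right)+O\left(T^{N+1}\langle u\rangle^{-2}\right).$$

Expand $e^{\mathrm iu\zeta}$ and apply (A.5), (B.10) and (B.14). With $G_0$ from (B.9), this gives

$$
\begin{aligned}
\langle u\rangle^2|G-G_0|&\preceq|\beta|\left(\sqrt T\zeta^2+|\mathsf w\zeta|+(\sqrt T+|\mathsf w|)(s-1+|y|+|\mathsf w|)\right)+T^{N+1}\\
&\lesssim|\beta|\,\Xi^2\sqrt h\,(T+h/T)^{1/2}+T^{N+1}.
\end{aligned}
$$

Since $\mathsf P[G]=\mathsf P[G-G_0]$, inequality (B.8) yields

$$\Big(\sum_j(o_j-o'_j)^2\Big)^{1/2}\preceq|\beta|\,\Xi^2\sqrt h\,(T+h/T)^{1/2}+T^{N+1}. \tag{B.15}$$

**Step 5: total variation.** We first show that, in either model, the law of $(x_{t_i},Y_{t_i})_i$ is within $o(1)$ of the law of $(\sigma_0W_{t_i},Y_{t_i})_i$.

A jump occurs in the window with probability $O(hT^{-r/2})=o(1)$. The jumps induce no drift, since $\int(e^z-1)\nu(dz)=\int(e^z-1)\nu'(dz)=0$. We may therefore delete them.

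Now condition on the path of $W^Y$ from the proof of Lemma A.2. The increments of $x$ are then independent and normal, with means and variances

$$\rho\int_{t_{i-1}}^{t_i}\sqrt{V_t}\,dW^Y_t-\frac12\int_{t_{i-1}}^{t_i}V_t\,dt\qquad\text{and}\qquad(1-\rho^2)\int_{t_{i-1}}^{t_i}V_t\,dt .$$

The increments of $\sigma_0W$ have conditional means $\rho\sigma_0\Delta_iW^Y$ and variances $(1-\rho^2)\sigma_0^2\Delta_n$. The expected Kullback–Leibler divergence is $O(h)$ per increment. Since $k_nh\le L^{-2}$ by Assumption C, Pinsker's inequality proves the assertion.

In each model the data are obtained from $(x_{t_i},Y_{t_i})_i$ through a Markov kernel. At a cost of $o(1)$, we may thus generate them from $(\sigma_0W_{t_i},Y_{t_i})_i$ instead.

Use the same $(W,\overline W)$ in both models. The prices of the underlying then agree, and the states differ by $\beta W_{t_i}$. Let

$$\Xi=1+h^{-1/2}\sup_{t\le h}\left(|W_t|+|\overline W_t|\right).$$

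This variable has bounded moments, and $\Xi\sqrt h\le1/\omega$ with probability tending to one. On that event, Step 4 applies at every $t_i$ with $\mathsf w=W_{t_i}$.

Given $(W,\overline W)$, the two option panels are independent Gaussian arrays with common variance $\Delta_n/a$. By (B.15), their total variation distance is at most

$$\Big(\frac a{\Delta_n}\sum_{i,j}(o_{ij}-o'_{ij})^2\Big)^{1/2}\preceq\frac{|\beta|\,\Xi^2}{B_n}+T,$$

where we used $k_n/\Delta_n\le T^{-2N}$. Taking expectations proves (4.2).

For the last assertion, take $\theta'=1$ and $\theta=1-d_n$. The values of $VV$ differ by at least $d_n$, and those of $LV$ by $\sigma_0d_n$. For large $n$, the distance in (4.2) is at most $e^{-C\omega}+o(1)\le1/2$. The two error probabilities of any test between these models then sum to at least $1/2$, which gives both bounds. ∎

### B.4 Proof of Corollary 4.3

Put $\ell_n=\log(k_nT^{1-r})$. Assumption C gives $\ell_n\to\infty$ and $\ell_n\le L$. Moreover,

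$$\sigma_0^2\omega^2=\ell_n(\delta^*/\delta)^2,\qquad \sqrt{k_n}\,A_ne^{\pm C\omega}=\exp\left(\tfrac12(\ell_n-\sigma_0^2\omega^2)\pm C\omega\right).$$

If $\limsup\delta/\delta^*<1$, the last expression tends to zero, and Theorem 4.1 gives the rate $\sqrt{k_n}$. If $\liminf\delta/\delta^*>1$, it tends to infinity for every $C$, and $\sigma_0^2\omega^2\le L$. The window condition gives $\sqrt{k_n}B_n\ge T^{-\kappa/2}$, while $e^{C\omega}=T^{-o(1)}$. Hence $\sqrt{k_n}\,d_n\to\infty$, which proves part 1.

In parts 2 and 3, the window condition gives $B_n\ge T^{-\kappa/2}$.

Let $r=1$. If $\omega\to\infty$, then $A_ne^{C\omega}\to0$ and Theorem 4.1 applies. Along any subsequence on which $\omega$ is bounded, $d_n$ is bounded away from zero. This proves part 2.

Let $r>1$. Then $\sigma_0^2\omega^2=(r-1)L(\delta^{**}/\delta)^2$. If $\limsup\delta/\delta^{**}<1$, then $A_ne^{C\omega}\to0$ and Theorem 4.1 applies. If $\liminf\delta/\delta^{**}>1$, then $\sigma_0^2\omega^2\le L$ and $A_ne^{-C\omega}\to\infty$. Thus (4.2) applies to any $\theta,\theta'\in[-1,1]$, and its right side tends to zero. The choices $(\theta,\theta')=(0,1)$ and $(-1,1)$ complete the proof. ∎
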